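# Gray-Box Control for Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Hazan showed that a controller which knows nothing about a linear system, and cannot reset it, pays a start-up cost exponential in the dimension. A real controller usually knows something: the uncertain part of the dynamics lies in a given set of matrices. We determine what this knowledge is worth, for every such set.

The answer is a scale-sensitive dimension, which measures the largest completely unknown square matrix that can be obtained from the set by linear compression. If this dimension is $k$, a randomized algorithm stabilizes every stabilizable plant built around the set at cost $2^{\tilde O(k)}$, under adversarial noise, and then attains sublinear regret. Conversely, around every set there is a plant on which every algorithm pays $2^{\Omega(k)}$. The exponents agree up to a change of scale and a factor polynomial in the settling time and in the logarithms of the other parameters.

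The algorithm fits a single model to data, so it is efficient for convex sets. For $p$ unknown parameters the worst-case exponent is $\tilde\Theta(\sqrt p)$, whereas deterministic algorithms need exponent $\Omega(p)$.

## 1 Introduction

An agent that starts on an unstable system with no stabilizing controller has to learn while the state grows. Chen and Hazan [6] measured the damage. When the $d$-dimensional dynamics are entirely unknown, every algorithm suffers regret $2^{\Omega(d)}$. For controllable systems, an efficient algorithm pays an exponential cost only once.

Plants are rarely entirely unknown. A model may have a few hundred uncertain coefficients, a few faulty links in unknown places, or an unmodeled coupling of low rank. Robust control describes this by a known system wired around a block $\Delta$ from an uncertainty set $\mathcal F$ [19]. The lower bound of [6] therefore raises a question: *which uncertainty sets make learning to control expensive, and how expensive?*

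In statistical learning, the corresponding question is answered by the VC dimension and its scale-sensitive versions [2]. These describe each hypothesis class under the worst data distribution. We give an answer of the same kind for control, describing each uncertainty set under the worst surrounding system. It shows that the example of [6] is **the only obstruction**. Either $\mathcal F$ can be wired to imitate a $k\times k$ black box, or every stabilizable plant built around it can be controlled at cost $2^{\tilde O(k)}$. The set need not be convex, smooth or finite.

### 1.1 Statement of results

The learner observes the state of

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad [A\ \ B]=\Theta_0+E\Delta F,\qquad \Delta\in\mathcal F .$$

It knows $\mathcal F$ and the *wiring* $(\Theta_0,E,F)$, but not $\Delta$. The *black-box dimension* $\dim_\ell(\mathcal F)$ is the largest $k$ such that some compression $\{Y\Delta X:\Delta\in\mathcal F\}$ to $k\times k$ matrices, written to $k$ binary places, loses at most $\ell$ bits per entry (Definition 2).

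Let $\mathcal L$ be the size of the instance (Section 2.1). When norms and the stability margin are bounded, $\mathcal L$ is *logarithmic* in the dimension of the plant.

1. **Upper bound (Theorem 3).** Let $k>\dim_{C\mathcal L^2}(\mathcal F)$. For every wiring, with high probability, our algorithm finds a stabilizing controller while keeping states and controls below $2^{O(k\mathcal L^4)}$. Its regret is $2^{O(k\mathcal L^4)}+\tilde O(\mathrm{poly}\cdot T^{2/3})$, with $\sqrt T$ in place of $T^{2/3}$ for strongly convex costs. Only the true plant has to be stabilizable.

2. **Lower bound for every set (Theorem 7).** Let $k=\dim_\ell(\mathcal F)\ge400\ell$. There is a fully actuated wiring of size $O(\ell^2+\log k)$ on which every algorithm lets the state reach $2^{k/2}$.

3. **Randomization is necessary (Theorem 11).** There is a $p$-parameter set with $\dim_\ell=O(\ell)$ on which every deterministic algorithm lets the state reach $2^{p-1}$.

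Corollary 8 combines the first two statements. Table 1 evaluates the dimension for common structures.

| Uncertainty set (matrices of norm at most 1) | Black-box dimension |
|---|---|
| All $n\times n$ matrices, as in [6] | $n$ |
| $p$ independent gains (diagonal matrices) | $\sqrt p$ |
| Any Lipschitz family with $p$ parameters | at most $\sqrt p$ |
| $n\times n$ Toeplitz matrices | $\sqrt n$ |
| $s$ nonzero entries in unknown positions | $\sqrt s$ |
| Rank at most $r$ | $r$ |

*Table 1: Values up to constant factors and an additive $O(\ell)$, from Proposition 1.*

The difficulty is that there is no time to identify the system. A single unknown row of length $p$ takes $p$ steps to learn, during which the state may grow by $2^p$. We show that $O(k)$ random experiments nevertheless determine the reachable dynamics *up to an error of rank $k$*. A controller designed on such a model may be unstable. It can, however, be repaired through $\tilde O(k)$ random input directions, and these are few enough to explore one by one.

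### 1.2 Related work

**Control without a stabilizing controller.** Regret bounds in this setting begin with [1]. Chen and Hazan [6] gave an efficient algorithm for adversarial noise under controllability, and [5] bounds the gain under model misspecification. These bounds are exponential in the dimension of the plant. Under spectral assumptions, [12, 18] obtain exponents governed by the number of unstable modes. We restrict what is unknown, and allow any number of unstable modes.

**Prior knowledge.** Consistent model chasing [11, 17] exploits a known parameter set, and [10] determines the exact minimax value of a scalar problem. Supervisory switching among $N$ candidates has a transient bound $\exp(O(N\log N))$, also under partial observation [16]. By Theorem 11, no deterministic method has a general bound subexponential in the number of parameters. We know of no earlier quantity that bounds the start-up cost from both sides for every uncertainty set.

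**Matrix-vector queries.** Amsel et al. [3] learn a $p$-dimensional linear family from $\tilde O(\sqrt p)$ products with the matrix *and its transpose*. They observe that the transpose is indispensable, and ask whether a general theory like VC theory exists for such queries. A controller has no transpose queries, which is why a low-rank error remains in our analysis.

**Techniques.** Probing at increasing amplitudes is from [6]. Our lower bound strengthens the Gaussian argument of [6], which builds on [4]. The collision estimate in Appendix A adapts Kaufman's energy method for projections [13]. The random subspace argument is in the style of [9], and the penalty in Appendix C is related to regularized data-driven control [8].

## 2 Setting and Background

**Definition 1.** A matrix $K$ is *$(\kappa,\gamma)$-stabilizing* for $(A,B)$ if $\|K\|\le\kappa$ and $\|(A+BK)^t\|\le\kappa(1-\gamma)^t$ for all $t\ge0$.

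Every $(\kappa,\gamma)$ strongly stable controller [7] has this property. Strongly controllable systems, as assumed in [6], have such a controller.

**Assumption 1.** $\mathcal F$ is a nonempty set of $n_1\times n_2$ matrices of norm at most $1$. The wiring $\Theta(\Delta)=\Theta_0+E\Delta F$ satisfies $\|E\|\le1$ and $\|\Theta_0\|+\|F\|\le\beta$. The true plant $\Theta=[A\ B]$ lies in $\Theta(\mathcal F)$ and has an unknown $(\kappa,\gamma)$-stabilizing controller $K^\circ$. The numbers $\beta,\kappa\ge2$ and $\gamma\le1/2$ are known.

Any known bounded set of plants has this form, with $\Theta_0=0$, $E=I$ and $F=\beta I$.

**Assumption 2.** $\|x_0\|\le1$ and $\|w_t\|\le1$. Each disturbance may depend on the entire past.

The next assumption is used only for regret.

**Assumption 3.** Costs and disturbances are fixed in advance. Each cost $c_t$ is convex, with $0\le c_t(z)\le G\max(1,\|z\|^2)$ and $\|\nabla c_t(z)\|\le G\max(1,\|z\|)$.

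Regret is the learner's total cost $\sum_{t<T}c_t(x_t,u_t)$ minus that of the best $(\kappa,\gamma)$-stabilizing controller on the same disturbances.

### 2.1 Notations

Norms are Euclidean or spectral, and a *contraction* has norm at most $1$. The $k$-th largest singular value is $\sigma_k$, taken to be zero if there are fewer than $k$. A *Gaussian* vector or matrix has independent $N(0,1)$ entries unless a covariance is specified.

Write $z_t=(x_t,u_t)\in\mathbb R^{d_x+d_u}$ and set

$$d=d_x+d_u,\qquad n=\max(n_1,n_2),\qquad \nu=\beta\kappa/\gamma,\qquad h=\lceil\gamma^{-1}\ln(8\kappa)\rceil .$$

We call $h$ the settling time. For an integer $\mathcal L$, the instance has *size at most $\mathcal L$* if

$$h\log_2(2\beta)+\log_2d\le\mathcal L .$$

Put $\Lambda=2^{\mathcal L}$, so that $2\beta^h,\kappa,1/\gamma,d\le\Lambda$. All constants in $O(\cdot)$ are absolute. Define

$$Z_H=\begin{pmatrix}0&B&AB&\cdots&A^{H-1}B\\ I&0&0&\cdots&0\end{pmatrix}.$$

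Along a noiseless trajectory from rest, with $u_s=0$ for $s<0$,

$$z_t=Z_H\,(u_t,u_{t-1},\dots,u_{t-H})\qquad\text{for } t\le H. \tag{1}$$

Let $\chi_j$ be the norm of a Gaussian vector in $\mathbb R^j$. For integers $s\ge1$ and $j\ge s+2$,

$$\mathbb E\,\chi_j^{-s}\le\mathbb E\,\chi_{s+2}^{-s}=\frac{2^{-s/2}}{(s/2)!}\le1 . \tag{2}$$

### 2.2 The Black-box Dimension

**Definition 2.** For $\ell\ge1$, $\dim_\ell(\mathcal F)$ is the largest $k$ for which there are contractions $Y\in\mathbb R^{k\times n_1}$ and $X\in\mathbb R^{n_2\times k}$ with

$$\#\big\{\lfloor2^k\,Y\Delta X\rfloor:\Delta\in\mathcal F\big\}\ \ge\ 2^{k^2(k-\ell)} ,$$

where the floor is taken entrywise.

The dimension is monotone in $\mathcal F$ and in $\ell$, and is at least $\lfloor\ell\rfloor$. The following is proved in Appendix E.

**Proposition 1.** Always $\dim_\ell(\mathcal F)=O(n+\ell)$. Now let $\ell\ge\log_2n$.

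(a) Suppose every element of $\mathcal F$ has the form $f(\theta)+\Delta_1+\Delta_2$. Here $f$ is a fixed map on $[-1,1]^p$ that is $2^\ell$-Lipschitz from the sup norm to the spectral norm, $\Delta_1$ is a contraction of rank at most $r$, and $\Delta_2$ is a contraction with at most $s$ nonzero entries. Then $\dim_\ell(\mathcal F)=O(\sqrt{p+s}+r+\ell)$.

(b) Among $n\times n$ contractions, those of rank at most $r\le n$ have dimension at least $r$. Those with at most $s\le n^2$ nonzero entries have dimension at least $\lfloor\sqrt s\rfloor$. The diagonal ones and the Toeplitz ones each have dimension at least $\lfloor\sqrt n\rfloor$.

### 2.3 Control with a Known Stabilizing Controller

We use the following result, which does not assume controllability. Its first part is the unknown-system theorem of [15], in the version for stabilized systems. Its second part is Theorem 3.2 of [14].

**Theorem 2 ([15, 14]).** Suppose Assumption 3 holds, $\|[A\ B]\|\le\beta$, and the disturbances have norm at most $\bar w$. Given a $(\tilde\kappa,\tilde\gamma)$-stabilizing controller for the unknown system, an efficient algorithm has regret $\tilde O(P\,T^{2/3})$ with high probability, where $P=\mathrm{poly}(d,G,\bar w,\nu,\tilde\kappa,1/\tilde\gamma)$. If the costs are also twice continuously differentiable and $\alpha$-strongly convex, an efficient algorithm has regret $\tilde O(\mathrm{poly}(P,1/\alpha)\sqrt T)$ with high probability.

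## 3 Algorithm and main theorem

The algorithm has four phases. It fits one model, stabilizes the plant through a few random input directions, computes a static controller, and minimizes regret. The block gain and the subroutine Recover are defined in Sections 4.2 and 4.3. The absolute constants $C_1,C_2$ are fixed in Appendix B, and the waiting times in Appendix D.

> **Algorithm 1: Gray-box control**
>
> **Input:** $\mathcal F$, the wiring, $\beta,\kappa,\gamma,\mathcal L$ and an integer $k$. Replace $k$ by $\min(k,d_x+1)$. Set $J=C_1\mathcal L$ and $H=(J+1)h$.
>
> **Phase 1: Identification up to low rank.**
> 1. Set $q=2k+1$, $\xi=\beta^{H+1}$, $R=7\beta q2^k$ and $t_i=i(H+1)-1$.
> 2. For $i=1,\dots,q$, draw a Gaussian vector $g_i$ and play the $H+1$ controls $(u_{t_i},\dots,u_{t_i-H})=R\xi^ig_i$.
> 3. Find any $\hat\Theta\in\Theta(\mathcal F)$ with $\|x_{t_i+1}-\hat\Theta z_{t_i}\|\le2$ for all $i$.
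>
> **Phase 2: Stabilization through few inputs.**
>
> 4. Compute the block gain $\hat{\mathbf K}$ of $\hat\Theta$. Draw a Gaussian $\Omega\in\mathbb R^{hd_u\times m}$, where $m=2kH+3$.
> 5. Run Recover on the reduced system (4), with parameters $(\Lambda^{C_2},\Lambda^{C_2},1/4)$ and noise bound $\Lambda$. Call its output $\mathbf K'$.
>
> **Phase 3: A static controller.**
>
> 6. Run Recover on $(A,B)$, with parameters $(\beta,\kappa,\gamma)$ and noise bound $1$. Before each experiment, shrink the state with the block controller $\hat{\mathbf K}+\Omega\mathbf K'$.
> 7. Call the output $K$, and shrink the state with it.
>
> **Phase 4: Nonstochastic control.**
>
> 8. Run the algorithm of Theorem 2 with $K$.

The set $\mathcal F$ is accessed only in step 3, where the true plant is feasible with slack. For convex $\mathcal F$, this step is a convex feasibility problem. The rest of Phases 1–3 consists of linear algebra and two algebraic Riccati equations, of dimension $\mathrm{poly}(d,\mathcal L)$.

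**Theorem 3.** There is an absolute constant $C$ with the following property. Suppose Assumptions 1 and 2 hold, the size is at most $\mathcal L$, and $k>\dim_{C\mathcal L^2}(\mathcal F)$. With probability at least $1-2^{-\mathcal L}$:

1. Phases 1–3 take $T_0=O(k\mathcal L^5+d_u\mathcal L^3)$ steps, during which $\|z_t\|\le2^{O(k\mathcal L^4)}$.
2. The controller $K$ is $(\nu^{O(1)},\gamma/4)$-stabilizing, and $\|x_{T_0}\|\le\nu^{O(1)}$.

If Assumption 3 also holds, then on this event, with high probability,

$$\mathrm{Regret}_T\le G\,2^{O(k\mathcal L^4)}+\tilde O\big(\mathrm{poly}(d,G,\nu)\,T^{2/3}\big).$$

For strongly convex costs as in Theorem 2, the second term is $\tilde O(\mathrm{poly}(d,G,\nu,1/\alpha)\sqrt T)$.

## 4 Analysis Outline

Three lemmas carry the proof. They are proved in Appendices A–C and combined in Appendix D.

### 4.1 Identification up to low rank

**Lemma 4.** Under the hypotheses of Theorem 3, with probability at least $1-1/(2\Lambda)$, Phase 1 keeps $\|z_t\|\le2^{O(k\mathcal L^2)}$, and every model allowed in step 3 satisfies

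$$\sigma_k\big((\hat\Theta-\Theta)Z_H\big)\le4^{-J}. \tag{3}$$

To see why, suppose that for many choices of the probes some model with high-rank error fits the data. Take two independent probe sequences and one such model for each. The first model is badly wrong on the second sequence, while the second model fits it. Hence the two models differ in many directions.

We thus obtain a distribution on $\mathcal F$ whose independent samples rarely collide under a random $k\times k$ compression. Some compression must then take many values, which contradicts $k>\dim_{C\mathcal L^2}(\mathcal F)$.

### 4.2 Reducing the number of inputs

Group time into blocks of $h$ steps. The block system has matrices $\mathbf A=A^h$ and $\mathbf B=[A^{h-1}B\ \cdots\ B]$, and noise of norm at most $\Lambda$. With $\lambda=(\gamma/(8\kappa^2))^2$, its *block gain* is

$$\mathbf K=-(\mathbf B^\top\mathbf B+\lambda I)^{-1}\mathbf B^\top\mathbf A .$$

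Define $\hat{\mathbf A},\hat{\mathbf B},\hat{\mathbf K}$ in the same way from $\hat\Theta=[\hat A\ \hat B]$, which need not be stabilizable. Playing the block of controls $\hat{\mathbf K}x+\Omega v$ from state $x$ gives the *reduced system*

$$(\mathbf A+\mathbf B\hat{\mathbf K},\ \ \mathbf B\Omega), \tag{4}$$

whose input $v$ has only $m=O(k\mathcal L^2)$ coordinates.

**Lemma 5.** Suppose (3) holds. With probability at least $1-1/(2\Lambda)$ over $\Omega$, the reduced system has a $(\Lambda^{C_2},1/4)$-stabilizing controller, and $\hat{\mathbf K}$, $\Omega$ and $[\mathbf A+\mathbf B\hat{\mathbf K}\ \ \mathbf B\Omega]$ have norm at most $\Lambda^{C_2}$.

The gains $\hat{\mathbf K}$ and $\mathbf K$ nearly agree along the responses to all inputs in a subspace of small codimension. The learner does not know this subspace, but the range of $\Omega$ complements it with high probability.

### 4.3 Computing a stabilizing controller

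The subroutine below applies to any system with $m$ inputs. It estimates the impulse response as in [6]. Without controllability this does not determine $A$, so the controller is computed from the impulse response directly. The constant $C_3$ is fixed in Appendix C.

> **Algorithm 2: Recover**
>
> **Input:** parameters $(\beta,\kappa,\gamma)$ and a noise bound $\bar w$. Set $\nu=\beta\kappa/\gamma$, $\rho=1-\gamma/2$, $H'=\lceil C_3\gamma^{-1}\ln\nu\rceil$, $\mu=\rho^{-H'}$ and $\tau=\mu^{-2}$.
>
> 1. For $i=1,\dots,m$, perform one *experiment*. Let $r=\max(\|x\|,\bar w)$ for the current state $x$, and let $a=4m(H'+1)\beta^{H'+1}r/\tau$. Play $ae_i$ followed by $H'$ zeros. Divide the resulting states by $a$ to estimate $A^jBe_i$ for $0\le j\le H'$.
> 2. Assemble these into an estimate $\hat\Psi$ of $\Psi=\begin{pmatrix}Z_{H'}\\ \Theta Z_{H'}\end{pmatrix}$. Set $Q=(I+\hat\Psi\hat\Psi^\top/\tau^2)^{-1/2}$.
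> 3. Return the matrix $K$ for which $Kx$ is the first control of the minimizer of
> $$\Phi(z)=\sum_{t\ge0}\rho^{-2t}\Big(\|z_t\|^2+\mu\|Q(z_t,x_{t+1})\|^2\Big)$$
> over *all* sequences $z$ with $x_0=x$.

Step 3 is a linear-quadratic problem with decision variable $(u_t,x_{t+1})$, so it reduces to one Riccati equation.

**Lemma 6.** Suppose $\|\Theta\|\le\beta$, the noise has norm at most $\bar w$, and a $(\kappa,\gamma)$-stabilizing controller exists, where $\beta,\kappa\ge2$ and $\gamma\le1/2$. Each experiment keeps states and controls below $m\beta^{O(H')}r$, and the output $K$ is $(\nu^{O(1)},\gamma/4)$-stabilizing.

### 4.4 Nonstochastic control

In Phase 2 the growth compounds over the experiments, but there are only $O(k\mathcal L^2)$ of them. In Phase 3 there are $d_u$ experiments, but the block controller now acts as a reset, so the growth does not compound. The resulting static controller has polynomial parameters. Theorem 2 therefore contributes no exponential factor to the term that depends on $T$.

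## 5 Lower Bound on Gray-box Control

A control algorithm is any measurable rule that chooses $u_t$ from the observed past and private randomness. It may depend on $\mathcal F$ and on the wiring.

**Theorem 7.** Let $\mathcal F$ be any set of contractions, and suppose $k=\dim_\ell(\mathcal F)\ge400\ell$. There is a wiring with $d_x=d_u=k$ and $B=I$, of size $O(\ell^2+\log k)$, in which every $\Delta\in\mathcal F$ satisfies Assumption 1 and the following holds.

Let $x_0=e_1$, and let the $w_t$ be independent and uniform on $[-k^{-1/2},k^{-1/2}]^k$. For every algorithm there is $\Delta\in\mathcal F$ such that, with probability at least $1-2^{-k/4}$,

$$\max_{t<k}\|x_t\|>2^{k/2}.$$

On this event, $\mathrm{Regret}_k\ge2^{k-1}$ for the costs $\|x\|^2+\|u\|^2$.

*Proof.* We show that the matrices on which a given algorithm succeeds occupy too little volume to cover the compression of $\mathcal F$.

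**The construction.** Take $X,Y$ from Definition 2, and let $\omega=2^{9(\ell+7)}\le2^{0.18k}$. The plant is

$$x_{t+1}=\omega\,Y\Delta X\,x_t+u_t+w_t .$$

Thus $\Theta_0=[0\ I]$, $E=Y$, $F=[\omega X\ 0]$ and $\beta=\omega+1$. The controller $-A$ is $(\omega,1/2)$-stabilizing, which gives the stated size.

Let $\mathcal M\subset\mathbb R^{k\times k}$ be the union of the half-open grid cubes of side $2^{-k}$ that meet $Y\mathcal FX$. Its volume is at least $2^{-\ell k^2}$. Its points have entries in $[-2,2]$, where the standard normal density exceeds $2^{-5}$. For a Gaussian matrix $M$, therefore,

$$\Pr[M\in\mathcal M]\ge2^{-(\ell+5)k^2}. \tag{5}$$

**The Gaussian plant.** Run the algorithm on $x_{t+1}=\omega Mx_t+u_t+w_t$ with $M$ Gaussian. Condition on its randomness and on all disturbances. Let $r_t$ be the distance from $x_t$ to $\mathrm{span}(x_0,\dots,x_{t-1})$, and let $v_t$ be the corresponding Gram–Schmidt unit vector. We have $r_0=1$.

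The vectors $x_t$, $u_t$ and $v_t$ are determined by $Mv_0,\dots,Mv_{t-1}$. Since $v_t$ is orthogonal to $v_0,\dots,v_{t-1}$, the vector $Mv_t$ is Gaussian conditionally on this past. Moreover, $x_{t+1}$ equals $\omega r_tMv_t$ plus a vector determined by the past.

Project onto the orthogonal complement of $x_0,\dots,x_t$. Shifting a Gaussian vector can only increase its norm stochastically. Hence, conditionally, $r_{t+1}/(\omega r_t)$ dominates $\chi_{k-t-1}$. In particular, $r_{t+1}>0$ almost surely for $t<k-1$.

Let $s=\lfloor k/2\rfloor-1\ge k/3$. For $t<s$ we have $k-t-1\ge s+2$, so applying (2) successively gives $\mathbb E\,r_s^{-s}\le\omega^{-s^2}$. By Markov's inequality,

$$\Pr[\|x_s\|\le2^k]\le2^{ks}\omega^{-s^2}\le2^{-(\ell+6)k^2}.$$

Comparing with (5), there is a fixed $M\in\mathcal M$ for which $\Pr[\|x_s\|\le2^k]\le2^{-k^2}$.

**Returning to $\mathcal F$.** Choose $\Delta\in\mathcal F$ with $Y\Delta X$ in the same cube as $M$. When $\|x_t\|\le2^{k/2}$, replacing $M$ by $Y\Delta X$ shifts each coordinate of $x_{t+1}$ by at most $\omega\sqrt k\,2^{-k/2}$. This changes its conditional law by at most $\omega k^22^{-k/2}/2$ in total variation. Coupling the two trajectories, on the plant $\Delta$ we get

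$$\Pr\Big[\max_{t\le s}\|x_t\|\le2^{k/2}\Big]\le2^{-k^2}+\tfrac12\omega k^32^{-k/2}\le2^{-k/4},$$

because $k^3\le2^{0.065k}$ for $k\ge400$.

Finally, the controller $-A$ has cost at most $k(1+\omega^2)\le2^{k-1}$, while the learner pays more than $2^k$. ∎

Let $\mathrm{Price}_{\mathcal L}(\mathcal F)$ be the infimum of the numbers $R$ with the following property. For every wiring and every $\beta,\kappa,\gamma$ of size at most $\mathcal L$, some algorithm keeps $\sup_t\|z_t\|\le R$ with probability at least $1/2$, on every plant, initial state and disturbance sequence allowed by Assumptions 1 and 2.

**Corollary 8.** There are absolute constants $c,C>0$ such that, for every $\mathcal F$ and every $\mathcal L\ge C\log(2n)$,

$$\tfrac12\dim_{c\sqrt{\mathcal L}}(\mathcal F)-C\sqrt{\mathcal L}\ \le\ \log_2\mathrm{Price}_{\mathcal L}(\mathcal F)\ \le\ C\mathcal L^4\dim_{C\mathcal L^2}(\mathcal F).$$

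*Proof.* For the upper bound, run Phases 1–3 and then play $K$ forever.

For the lower bound, take $\ell=c\sqrt{\mathcal L}\ge1$ and $k=\dim_\ell(\mathcal F)$. If $k<400\ell$, the left side is negative and there is nothing to prove. Otherwise apply Theorem 7, and fix the disturbances by averaging. Since $k=O(n+\ell)$, that instance has size at most $\mathcal L$ when $c$ is small and $C$ is large. ∎

## 6 Conclusion

The worst-case start-up cost of an uncertainty set is governed by the largest black box that it can imitate. The algorithm attaining this cost stabilizes the plant before identifying it, and needs only one model consistent with its data.

Three questions remain open. First, the two sides of Corollary 8 differ in scale and by a factor $\mathrm{poly}(\mathcal L)$. We have not optimized this factor, and do not know whether its dependence on $1/\gamma$ can be made logarithmic. Second, a particular wiring can be much cheaper than the worst one, for example when each uncertain gain acts on its own state coordinate. A characterization for each wiring would need a finer invariant. Third, our results assume that the state is observed.

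## A Proofs for Section 4.1

*Proof of Lemma 4.* Write $Z=Z_H$, $\varepsilon=4^{-J}$, $\eta=2^{-k}$ and $g=(g_1,\dots,g_q)$. We have $k\le d$, $\|Z\|\le\xi$ and $\log\xi=O(\mathcal L^2)$.

**Step 1: removing the noise.** With no noise and $x_0=0$, we would have $z_{t_i}=R\xi^iW_i$, where

$$W_i=Zg_i+\sum_{j<i}\xi^{j-i}\begin{pmatrix}A^{t_i-t_j-1}\Theta Zg_j\\0\end{pmatrix}. \tag{6}$$

Let $W=W(g)$ have columns $W_1,\dots,W_q$. Since $\beta^{t_i-t_j}=\xi^{i-j}$, we have $\|W_i\|\le\xi\sum_j\|g_j\|$.

By Markov's inequality, $\sum_j\|g_j\|\le\Lambda^{O(1)}$ except with probability $1/(4\Lambda)$. On this event all states and controls of Phase 1 are at most $R\,\xi^{2q}\Lambda^{O(1)}=2^{O(k\mathcal L^2)}$. Also $\|W\|_F\le\Gamma$ for a fixed number $\Gamma=2^{O(\mathcal L^2)}$, which we take to be at least $\Lambda$ and $1/\varepsilon$.

The noise and the initial state change $z_{t_i}$ by at most $2\beta^{t_i}\le2\xi^i$. Any model allowed in step 3 has $\|(\hat\Theta-\Theta)z_{t_i}\|\le3$ and $\|\hat\Theta-\Theta\|\le2\beta$. Hence $\|(\hat\Theta-\Theta)W_i\|\le6\beta/R$, and so $\|(\hat\Theta-\Theta)W\|<\eta$.

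Let $\mathcal B$ be the set of $g$ for which $\|W\|_F\le\Gamma$ and some $\Delta\in\mathcal F$ satisfies

$$\|DW\|<\eta,\qquad\sigma_k(DZ)>\varepsilon,\qquad\text{where }D=\Theta(\Delta)-\Theta .$$

It suffices to show that $\Pr[\mathcal B]\le1/(4\Lambda)$. If $k=d_x+1$, then $\mathcal B$ is empty. Otherwise $k>\dim_{C\mathcal L^2}(\mathcal F)$, and we suppose for a contradiction that $\Pr[\mathcal B]>1/(4\Lambda)$.

The conditions on $\Delta$ are open. We can therefore choose $\Delta(g)$, and with it $D(g)$, measurably on $\mathcal B$, as the first suitable element of a countable dense subset of $\mathcal F$.

**Step 2: compressing on the left.** Fix $g\in\mathcal B$. Then $DZZ^\top D^\top\succeq\varepsilon^2VV^\top$ for some $V$ with $k$ orthonormal columns. Let $Y_0\in\mathbb R^{k\times d_x}$ be Gaussian, so that $Y_0V$ is a square Gaussian matrix.

The distance from each of its rows to the span of the others is distributed as $\chi_1$. With probability at least $3/4$, all these distances exceed $1/(4k)$, and then $\|(Y_0V)^{-1}\|_F\le4k^{3/2}$. Also $\|Y_0\|\le2d$ with probability at least $3/4$.

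By Fubini's theorem, there are a fixed contraction $Y=Y_0/(2d)$ and an event $\mathcal G\subset\mathcal B$ with $\Pr[\mathcal G]\ge1/(8\Lambda)$ such that

$$\sigma_k(YD(g)Z)\ge\sigma:=\varepsilon/(8d^3)\qquad\text{for }g\in\mathcal G .$$

**Step 3: independent bad models are far apart.** Let $g'$ be an independent copy of $g$. For $g\in\mathcal G$, put $N=YD(g)W(g')$. If also $g'\in\mathcal G$, put $M=Y(D(g)-D(g'))$. In that case $N=MW(g')+YD(g')W(g')$, and so

$$NN^\top\preceq2\Gamma^2(MM^\top+\eta^2I),\qquad\|N\|_F\le b:=2\beta\Gamma . \tag{7}$$

Fix $g\in\mathcal G$, and let $g'$ be unrestricted. By (6), the vectors $g'_1,\dots,g'_{i-1}$ determine the first $i-1$ columns of $N$. Given them, column $i$ is normal with covariance at least $\sigma^2I$. Thus $N$ has a density on $\mathbb R^{k\times q}$ bounded by $(2\pi\sigma^2)^{-kq/2}$.

Let $\mathsf G\in\mathbb R^{k\times q}$ be Gaussian. On the ball $\|N\|_F\le b$, this bound is at most $2(b/\sigma)^{kq}$ times the density of $b\mathsf G$. By Gram–Schmidt, $\det(\mathsf G\mathsf G^\top)$ is a product of independent variables $\chi_j^2$ with $k+2\le j\le q$. So (2) gives $\mathbb E\det(\mathsf G\mathsf G^\top)^{-k/2}\le1$. Together with (7), this yields

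$$\mathbb E\Big[\mathbf 1_{\{g,g'\in\mathcal G\}}\det(MM^\top+\eta^2I)^{-k/2}\Big]\le(2\Gamma^2)^{k^2/2}\cdot2(b/\sigma)^{kq}=\Gamma^{O(k^2)}. \tag{8}$$

**Step 4: compressing on the right.** Let $X_0\in\mathbb R^{d\times k}$ be Gaussian. Set $\tilde Y=YE$ and $\tilde X=FX_0/(2d\beta)$. Then $\tilde Y$ is a contraction, and so is $\tilde X$ with probability at least $3/4$. For $g\in\mathcal G$, define

$$\phi(g)=\lfloor2^k\,\tilde Y\Delta(g)\tilde X\rfloor .$$

We have $\tilde Y(\Delta(g)-\Delta(g'))\tilde X=MX_0/(2d\beta)$. Hence $\phi(g)=\phi(g')$ implies $\|MX_0\|_F\le ka$, where $a=2d\beta\eta$. For fixed $M$,

$$\Pr\big[\|MX_0\|_F\le ka\big]\le e^{k^2/2}\,\mathbb E\,e^{-\|MX_0\|_F^2/(2a^2)}=e^{k^2/2}a^{k^2}\det(MM^\top+a^2I)^{-k/2}.$$

Use $a\ge\eta$, and average using (8). We find a fixed $X_0$ for which $\tilde X$ is a contraction and

$$\Pr\big[g,g'\in\mathcal G,\ \phi(g)=\phi(g')\big]\le2^{-k^3}\,\Gamma^{O(k^2)} .$$

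By Cauchy–Schwarz, the number of values of $\phi$ is at least $\Pr[\mathcal G]^2$ divided by this probability. That is at least $2^{k^3}\Gamma^{-O(k^2)}$, which exceeds $2^{k^2(k-C\mathcal L^2)}$ for a large enough absolute constant $C$. So $\dim_{C\mathcal L^2}(\mathcal F)\ge k$, a contradiction. ∎

## B Proofs for Section 4.2

An error in the gain, however large, preserves stability if it is small along the responses to inputs.

**Lemma 9.** Suppose $\|S^t\|\le a\rho^t$ and $\|NS^tB\|\le\theta\rho^t$ for all $t\ge0$, where $\theta>0$. Then

$$\|(S+BN)^t\|\le a\big(1+a\|B\|\|N\|/\theta\big)(\rho+\theta)^t .$$

*Proof.* Let $x_{t+1}=Sx_t+Bv_t$, with $v_t=Nx_t$ and $\|x_0\|=1$. Then

$$\|v_t\|\le a\|N\|\rho^t+\theta\sum_{s<t}\rho^{t-1-s}\|v_s\| .$$

Since $\theta\sum_{s<t}\rho^{t-1-s}(\rho+\theta)^s=(\rho+\theta)^t-\rho^t$, induction gives $\|v_t\|\le a\|N\|(\rho+\theta)^t$. Substitute this into $x_t=S^tx_0+\sum_{s<t}S^{t-1-s}Bv_s$ and use the same identity. ∎

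The vector $\mathbf Kx$ minimizes $\|\mathbf Ax+\mathbf Bv\|^2+\lambda\|v\|^2$ over $v$. Running $K^\circ$ for $h$ steps gives a block $v$ with $\|v\|\le\kappa^2\|x\|/\gamma$ and $\|\mathbf Ax+\mathbf Bv\|\le\|x\|/8$. The minimum is therefore at most $\|x\|^2/32$, and

$$\mathbf S:=\mathbf A+\mathbf B\mathbf K\quad\text{satisfies}\quad\|\mathbf S\|\le1/4 .$$

The matrices $\mathbf A,\mathbf B,\mathbf K$ and their hatted versions have norm $\Lambda^{O(1)}$, and $1/\lambda\le\Lambda^{O(1)}$. Until $C_1$ is fixed below, the exponents $O(1)$ do not depend on it.

**Lemma 10.** If (3) holds, there is a subspace $\mathcal U\subset\mathbb R^{hd_u}$ of dimension at most $2kH$ such that, for all unit vectors $v\perp\mathcal U$ and all $j\ge0$,

$$\|(\hat{\mathbf K}-\mathbf K)\mathbf S^j\mathbf Bv\|\le\Lambda^{O(1)}2^{-J}2^{-j}.$$

*Proof.* Let $D=\hat\Theta-\Theta$ and $\varepsilon=4^{-J}$. By (3), there is an orthogonal projection $P$ of rank less than $k$ with $\|(I-P)DZ_H\|\le\varepsilon$.

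Consider any noiseless trajectory of the true system, and let $\mathbf u$ be its block of controls starting at time $s$. Telescoping gives

$$\hat{\mathbf A}x_s+\hat{\mathbf B}\mathbf u-x_{s+h}=\sum_{i<h}\hat A^{h-1-i}Dz_{s+i}. \tag{9}$$

Let $\mathcal V=\sum_{i<h}\hat A^i\,\mathrm{range}(P)$, which has dimension at most $kh$. Apply (9) from rest, use (1), and split $D=PD+(I-P)D$. This shows that $(\hat{\mathbf B}-\mathbf B)\mathbf u$ is within $\Lambda\varepsilon\|\mathbf u\|$ of $\mathcal V$. Therefore

$$\|(\hat{\mathbf B}-\mathbf B)^\top x\|\le\Lambda\varepsilon\|x\|\qquad\text{for }x\perp\mathcal V. \tag{10}$$

Now take the noiseless trajectory from rest that plays $v$ in the first block and uses $\mathbf K$ afterwards. Its state at time $(j+1)h$ is $\mathbf x_j=\mathbf S^j\mathbf Bv$. Impose the conditions

$$PDz_t=0\quad(0\le t<H),\qquad\qquad\mathbf x_{j+1}\perp\mathcal V\quad(0\le j<J).$$

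These are at most $kH+khJ\le2kH$ homogeneous linear equations in $v$. Let $\mathcal U^\perp$ be their solution space, and let $v$ be a unit vector in it.

The whole control sequence has norm $\Lambda^{O(1)}$. By (1) and the first condition, $\|Dz_t\|\le\Lambda^{O(1)}\varepsilon$ for $t<H$. By (9), for $j<J$ the vector

$$\mathbf e_j=\hat{\mathbf A}\mathbf x_j+\hat{\mathbf B}\mathbf K\mathbf x_j-\mathbf x_{j+1}$$

has norm at most $\Lambda^{O(1)}\varepsilon$. The normal equation for the true system is $\mathbf B^\top\mathbf x_{j+1}+\lambda\mathbf K\mathbf x_j=0$. Hence

$$(\hat{\mathbf B}^\top\hat{\mathbf B}+\lambda I)(\mathbf K-\hat{\mathbf K})\mathbf x_j=\hat{\mathbf B}^\top\mathbf e_j+(\hat{\mathbf B}-\mathbf B)^\top\mathbf x_{j+1}.$$

By (10), it follows that $\|(\mathbf K-\hat{\mathbf K})\mathbf x_j\|\le\Lambda^{O(1)}4^{-J}$ for $j<J$. For $j\ge J$, the same quantity is at most $\Lambda^{O(1)}4^{-j}$, because $\|\mathbf S\|\le1/4$. Both bounds imply the claim. ∎

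*Proof of Lemma 5.* Let $U$ be a matrix whose $r\le2kH$ columns form an orthonormal basis of $\mathcal U$. It is determined before $\Omega$ is drawn, so $\mathsf G=U^\top\Omega$ is an $r\times m$ Gaussian matrix.

Each diagonal entry of $(\mathsf G\mathsf G^\top)^{-1}$ is distributed as $\chi_{m-r+1}^{-2}$. By (2), the pseudoinverse satisfies $\mathbb E\|\mathsf G^+\|_F^2\le r$. By Markov's inequality, with probability at least $1-1/(2\Lambda)$, both $\|\mathsf G^+\|^2$ and $\|\Omega\|^2$ are at most $J\Lambda^{O(1)}$.

Put $\Pi=\Omega\mathsf G^+U^\top$ and $\mathbf K''=\mathsf G^+U^\top(\mathbf K-\hat{\mathbf K})$, both zero if $r=0$. Then $U^\top(I-\Pi)=0$, and

$$\mathbf A+\mathbf B\hat{\mathbf K}+\mathbf B\Omega\mathbf K''=\mathbf S+\mathbf B(I-\Pi)(\hat{\mathbf K}-\mathbf K).$$

Since $I-\Pi$ maps into $\mathcal U^\perp$, Lemma 10 gives

$$\|(\hat{\mathbf K}-\mathbf K)\mathbf S^j\mathbf B(I-\Pi)\|\le\big(J2^{-J}\Lambda^{O(1)}\big)\,2^{-j}.$$

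Fix $C_1$ so that the factor in parentheses is at most $1/4$. Apply Lemma 9 with $a=1$, $\rho=1/2$ and $\theta=1/4$. It shows that $\mathbf K''$ is $(\Lambda^{O(1)},1/4)$-stabilizing for the reduced system. All the norms in the statement are $\Lambda^{O(1)}$, and we choose $C_2$ to exceed these exponents. ∎

## C Proofs for Section 4.3

*Proof of Lemma 6.* During an experiment, the initial state and the noise contribute at most $2\beta^{H'+1}r$ to each state. Each of the $m(H'+1)$ estimated vectors occurs at most twice in $\Psi$. The choice of $a$ therefore gives $\|\hat\Psi-\Psi\|\le\tau$. States and controls are at most $2\beta^{H'+1}a=m\beta^{O(H')}r$.

It remains to analyze $K$. Until $C_3$ is fixed, the exponents in $\nu^{O(1)}$ do not depend on it.

**The penalty.** We have $\|Q\|\le1$ and $\|Q\hat\Psi\|\le\tau$, so $\|Q\Psi\|\le2\tau$. Let $\mathcal R=[-\Theta\ \ I]$. Since $\mathcal R\Psi=0$,

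$$\|\mathcal RQ^{-1}\|^2\le\|\mathcal R\|^2+\|\mathcal R(\hat\Psi-\Psi)\|^2/\tau^2\le4\beta^2 .$$

Thus, for all $z$ and $x'$,

$$\|x'-\Theta z\|\le2\beta\,\|Q(z,x')\|. \tag{11}$$

For any sequence, write $\|z\|_\rho^2=\sum_t\rho^{-2t}\|z_t\|^2$. Let $\pi(z)$ be the $\rho$-norm of the sequence $Q(z_t,x_{t+1})$, so that $\Phi(z)=\|z\|_\rho^2+\mu\pi(z)^2$.

**Trajectories from rest have a small penalty.** Let $K^\circ$ be $(\kappa,\gamma)$-stabilizing. Let $M_jv$ be the vector $(z_j,x_{j+1})$ on the noiseless trajectory from rest that plays $u_0=v$ and then uses $K^\circ$.

For $j\le H'$, equation (1) shows that $M_j$ is $\Psi$ times a matrix of norm $\nu^{O(1)}$, so $\|QM_j\|\le\nu^{O(1)}\tau$. For every $j$, we have $\|QM_j\|\le\nu^{O(1)}(1-\gamma)^j\le\nu^{O(1)}\rho^{2j}$. Hence

$$\sum_j\rho^{-j}\|QM_j\|\le\nu^{O(1)}\big(\tau\rho^{-H'}+\rho^{H'}\big)=\nu^{O(1)}/\mu .$$

Any noiseless trajectory from rest satisfies $(z_t,x_{t+1})=\sum_{j\le t}M_jv_{t-j}$, where $v_t=u_t-K^\circ x_t$. Young's convolution inequality gives, for such a trajectory,

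$$\pi(z)\le\nu^{O(1)}\|z\|_\rho/\mu . \tag{12}$$

**Comparison with the optimal gain.** The noiseless trajectories from $x$ with finite $\rho$-norm form a closed affine subspace. By the principle of optimality, its element of least norm is generated by a static gain $K^*$. Comparison with $K^\circ$ bounds this norm by $\nu^{O(1)}\|x\|$. Hence $\|K^*\|\le\nu^{O(1)}$, and $S=A+BK^*$ satisfies $\|S^t\|\le\nu^{O(1)}\rho^t$.

Fix $j\ge0$ and a unit vector $v$. Let $x=\rho^{-j}S^jBv$, and let $\bar z$ be the optimal trajectory from $x$. Consider the trajectory from rest that plays $v$ and then uses $K^*$, whose $\rho$-norm is $\nu^{O(1)}$. Its tail from time $j+1$, multiplied by $\rho^{-j}$, is $\bar z$. This operation increases neither the $\rho$-norm nor $\pi$. By (12),

$$\|\bar z\|_\rho\le\nu^{O(1)},\qquad\pi(\bar z)\le\nu^{O(1)}/\mu .$$

Let $z$ minimize $\Phi$ from $x$. Then

$$\Phi(z)\le\Phi(\bar z)\le\|\bar z\|_\rho^2+\nu^{O(1)}/\mu .$$

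By (11), the defects $e_t=x_{t+1}-\Theta z_t$ satisfy $\|e\|_\rho\le\nu^{O(1)}\mu^{-1/2}$. Subtract from $z$ the response from rest of the $K^\circ$ loop to the disturbances $e_t$. The result is a noiseless trajectory $z'$ from $x$, with first control $Kx$ and with $\|z-z'\|_\rho\le\nu^{O(1)}\mu^{-1/2}$. By Pythagoras' theorem,

$$\|(K-K^*)x\|^2\le\|z'-\bar z\|_\rho^2=\|z'\|_\rho^2-\|\bar z\|_\rho^2\le\nu^{O(1)}\mu^{-1/2}.$$

Since $\mu\ge\nu^{C_3/2}$, we can fix $C_3$ so that the right side is at most $(\gamma/4)^2$. This proves that

$$\|(K-K^*)S^jB\|\le(\gamma/4)\rho^j\qquad\text{for all }j\ge0 .$$

For any $x$, the sequence $(x,0),0,0,\dots$ has $\Phi\le(1+\mu)\|x\|^2$. Hence $\|K\|^2\le1+\mu=\nu^{O(1)}$. Lemma 9, with $N=K-K^*$ and $\theta=\gamma/4$, completes the proof. ∎

## D Proofs for Section 4.4

*Proof of Theorem 3.* With probability at least $1-1/\Lambda$, the conclusions of Lemmas 4 and 5 both hold. We work on this event. Under a $(\tilde\kappa,\tilde\gamma)$-stabilizing controller and noise of norm at most $\bar w$,

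$$\|x_{s+t}\|\le\tilde\kappa(1-\tilde\gamma)^t\|x_s\|+\tilde\kappa\bar w/\tilde\gamma . \tag{13}$$

*Phase 1* takes $O(k\mathcal L^2)$ steps and stays below $2^{O(k\mathcal L^2)}$.

*Phase 2* applies Lemma 6 to the reduced system, where $H'=O(\mathcal L)$. There are $O(k\mathcal L^2)$ experiments, and each multiplies the bound on the state by $2^{O(\mathcal L^2)}$. States and controls inside a block are larger by a factor of at most $\Lambda^{O(1)}$. The phase thus takes $O(k\mathcal L^4)$ steps and stays below $2^{O(k\mathcal L^4)}$. The controller $\hat{\mathbf K}+\Omega\mathbf K'$ is $(\Lambda^{O(1)},1/16)$-stabilizing for $(\mathbf A,\mathbf B)$.

*Phase 3* first runs this controller for $O(k\mathcal L^4)$ blocks, which by (13) brings the state to $\Lambda^{O(1)}$. For the original system,

$$H'\log\beta=O(h\log\beta\cdot\log\nu)=O(\mathcal L^2).$$

Each of the $d_u$ experiments therefore reaches at most $2^{O(\mathcal L^2)}$, and $O(\mathcal L^2)$ blocks undo its effect. By Lemma 6, $K$ is $(\nu^{O(1)},\gamma/4)$-stabilizing. Running it for $O(\mathcal L^3)$ steps brings the state to $\nu^{O(1)}$. All these waiting times can be fixed in advance, and the total duration is $O(k\mathcal L^5+d_u\mathcal L^3)$.

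*Phase 4.* Since $T_0\le\Lambda^{O(1)}$, the learner's cost before time $T_0$ is at most $G\,2^{O(k\mathcal L^4)}$. The comparator's cost there is nonnegative. Condition on Phases 1–3, and treat $x_{T_0}$ as the first disturbance of a new problem. Theorem 2, with $\bar w=\nu^{O(1)}$, bounds the regret against comparators restarted at $x_{T_0}$.

A comparator's own state at time $T_0$ differs from $x_{T_0}$ by at most $\nu^{O(1)}$, and this difference decays at rate $1-\gamma$. Restarting it therefore changes its total cost by at most $G\nu^{O(1)}$. Adding the three contributions proves the regret bounds. ∎

## E Proofs for Section 2.2

*Proof of Proposition 1.* (a) Fix contractions $X,Y$ and an integer $k\ge\max(\ell,r)$. We approximate each of the three terms of $Y\Delta X$ entrywise within $2^{-k}/3$.

- For $Yf(\theta)X$, a grid on $\theta$ with $2^{O(kp)}$ points suffices.
- For $Y\Delta_2X$, choose the support and round the entries to precision $2^{-k}/(3n)$. Since $n\le2^k$, there are $2^{O(ks)}$ choices.
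- The term $Y\Delta_1X$ factors as $UV^\top$ with $U,V\in[-1,1]^{k\times r}$. Rounding these factors leaves $2^{O(k^2r)}$ choices.

Each combined approximation accounts for at most $3^{k^2}$ values of $\lfloor2^kY\Delta X\rfloor$. If $k$ qualifies in Definition 2, then

$$k^2(k-\ell)\le2k^2+O\big(k(p+s)+k^2r\big),$$

which gives $k=O(\sqrt{p+s}+r+\ell)$. The hypothesis $\ell\ge\log_2n$ was used only for the sparse term. Taking $p=s=0$ and $r=n$ therefore gives the general bound $O(n+\ell)$.

(b) It suffices to find a $k\times k$ compression containing every matrix with entries in $[0,1/n)$, since this gives at least $(2^k/n)^{k^2}\ge2^{k^2(k-\ell)}$ values. Any $n\times n$ matrix with such entries is a contraction.

For the low-rank and sparse sets, take the leading $k\times k$ submatrix. For Toeplitz matrices, take rows $1,\dots,k$ and columns $k,2k,\dots,k^2$, whose entries lie on distinct diagonals.

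For diagonal matrices, index $k^2$ coordinates by pairs $(i,j)$. Set $Ye_{(i,j)}=e_i/\sqrt k$ and $X^\top e_{(i,j)}=e_j/\sqrt k$, and let both maps vanish on the other coordinates. They are contractions, and $(Y\Delta X)_{ij}$ is the diagonal entry of $\Delta$ indexed by $(i,j)$, divided by $k$. ∎

## F Lower Bound for Deterministic Algorithms

**Theorem 11.** Let $\mathcal F$ be the set of $1\times p$ contractions, so that $\dim_\ell(\mathcal F)=O(\ell)$. Consider the noiseless plants $x_{t+1}=2x_t+\Delta u_t$ with $x_0=1$. For every deterministic algorithm there is a unit row $\Delta$ for which $x_{p-1}=2^{p-1}$. For every unit row $\Delta$, Phases 1–3 of Algorithm 1 stay below $2^{\mathrm{polylog}(p)}$ with high probability.

*Proof.* The dimension bound is the case $r=1$ of the proof of Proposition 1(a), without the other two terms.

Give the deterministic algorithm the states $x_t=2^t$, and record its controls $u_0,\dots,u_{p-2}$. Choose a unit row $\Delta$ that annihilates them all. The plant $\Delta$ produces exactly these states up to time $p-1$.

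For any unit row $\Delta$, the controller $-2\Delta^\top$ is $(2,1/2)$-stabilizing. The instance therefore has size $O(\log(2p))$, and Theorem 3 applies. ∎
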